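# Near-Optimal Round Lower Bounds for Outlier-Robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds of filtering are needed for principal component analysis (PCA) when an $\epsilon$-fraction of a subgaussian distribution on $\mathbb R^d$ is corrupted. The algorithms of Diakonikolas, Kane, Pensia and Pittas use $\widetilde O(1/\epsilon)$ rounds, whereas robust mean estimation needs only polylogarithmically many. We prove that a polynomial dependence on $1/\epsilon$ is unavoidable in the statistical query model, even if each round estimates polynomially many arbitrary statistics. We also determine the exponent. If the tolerance is $d^{-a}$ with $k<a<k+1$ for an integer $k\ge1$, then near-optimal error takes $\epsilon^{-1/(3k-1)}$ rounds in high dimension, up to polylogarithmic factors. Without outliers, one round suffices.

## 1 Introduction

The goal of PCA is to find a direction of nearly maximal variance. On clean data this requires no adaptivity: one estimates the covariance and returns its top eigenvector. We consider the following robust version.

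**Definition 1.1 (Robust PCA).** Let $G$ be a mean-zero distribution on $\mathbb R^d$ with covariance $\Sigma$, where $1\le\|\Sigma\|\le2$. Assume that $G$ is subgaussian: $\mathbf E_G\, e^{\langle y,X\rangle}\le e^{\sigma y^\top\Sigma y/2}$ for all $y$, where $\sigma$ is a sufficiently large absolute constant. Given access to a distribution $P$ with $d_{\rm TV}(P,G)\le\epsilon$, output a unit vector $u$. Its *error* is $1-u^\top\Sigma u/\|\Sigma\|$.

Diakonikolas, Kane, Pensia and Pittas [DKPP23] achieve error $O(\epsilon\log(1/\epsilon))$ in time $\widetilde O(nd/\epsilon^2)$ from $n$ samples, and with memory $\widetilde O(d/\epsilon)$ in a stream. Each of their iterations obtains a direction from the second moment of the surviving points, and then filters along it. There are $\widetilde O(1/\epsilon)$ iterations, and this factor enters both the time and the memory bound. For robust mean estimation, polylogarithmically many iterations suffice [DHL19, DKPP22].

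Can robust PCA also be solved in polylogarithmically many rounds? We study this question in a model where a round may compute far more than one second moment.

**Definition 1.2 (Rounds of Statistical Queries [Kea98]).** A statistical query (SQ) is a function $f:\mathbb R^d\to[-1,1]$. An oracle with tolerance $\tau$ may return any number within $\tau$ of $\mathbf E_Pf$. An $r$-round algorithm submits $r$ batches of queries, each depending on its random coins and on the earlier answers. Its computation is unrestricted.

Tolerance slightly below $1/d$ suffices to estimate a second moment matrix in one round (Fact 2.2), and hence to solve clean PCA.

### 1.1 Our Results

Our main result is a lower bound on the error after $r$ rounds.

**Theorem 1.3 (Round Lower Bound).** *Fix an integer $k\ge1$ and reals $0<a<k+1$ and $b>0$. There is $c>0$ such that the following holds for large $d$, $d^{-c}\le\epsilon\le c$ and $1\le r\le d^c$. For every $r$-round algorithm making at most $d^b$ queries of tolerance $d^{-a}$, there are an instance of robust PCA and an oracle on which, with probability at least $0.99$, the error is at least*
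$$c\,\epsilon^{1-1/k}\,r^{-3+1/k}.$$
*For $k=1$, the distribution $G$ can be taken to be Gaussian.*

We highlight three consequences.

- (Polynomially many rounds) Error $O(\epsilon\log(1/\epsilon))$ requires $\Omega\big((\epsilon\log^k(1/\epsilon))^{-1/(3k-1)}\big)$ rounds. Thus no algorithm with polynomially many queries of inverse-polynomial tolerance has $\mathrm{polylog}(d/\epsilon)$ rounds.
- (Gaussian inliers) At tolerance $d^{-1.99}$, this error requires $\widetilde\Omega(\epsilon^{-1/2})$ rounds even for Gaussians. At this precision, the iteration count of [DKPP23] can be improved at most quadratically.
- (Few outliers) For $k=1$ the bound is $\Omega(1/r^2)$, independently of $\epsilon$. Up to logarithms, this is the rate of the Lanczos method with one matrix-vector product per round. So a $d^{-c}$ fraction of outliers removes the advantage of seeing entire second moment matrices.

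The exponent is optimal for every $k$.

**Theorem 1.4 (Matching Upper Bound).** *Fix $k\ge1$. For large $d$ and $\epsilon\le1/\log d$, there is an SQ algorithm for robust PCA with error $O(\epsilon\log(1/\epsilon))$ that uses $O(\epsilon^{-1/(3k-1)}\log^4(d/\epsilon))$ rounds. Each round has $d^{O(k)}$ queries of tolerance $\epsilon^{O_k(1)}d^{-k}$.*

**Corollary 1.5.** *Fix $k<a<k+1$ and a sufficiently large polynomial bound on the number of queries. There is $c>0$ such that, for $d^{-c}\le\epsilon\le1/\log d$, the round complexity of achieving error $O(\epsilon\log(1/\epsilon))$ at tolerance $d^{-a}$ is $\epsilon^{-1/(3k-1)}$, up to $\mathrm{polylog}(d)$ factors.*

As precision increases, the exponent therefore steps through $\frac12,\frac15,\frac18,\dots$. These results concern adaptivity. Theorem 1.3 is not a time or memory lower bound for algorithms that inspect individual samples, and Theorem 1.4 makes no claim about running time.

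### 1.2 Our Techniques

The hard covariance has the form
$$I+\eta v_1v_1^\top-\frac\kappa4\sum_{j=1}^r(v_j-v_{j+1})(v_j-v_{j+1})^\top,$$
where $v_1,\dots,v_{r+1}$ are random orthonormal vectors. We choose $\eta$ so that a direction has variance above $1$ only if it involves $v_{r+1}$.

Each link $v_j-v_{j+1}$ receives its own outliers. They restore the missing variance and make the first $2k+1$ moments of the link Gaussian. Initially only $v_1$ is visible. An algorithm that knows $v_j$ can filter the $j$-th link, but this exposes only $v_{j+1}$.

Obtaining the right tolerance needs a further idea. In the usual embedding of a hidden distribution into Gaussian noise, the norm of a sample leaks information. Matching $2k+1$ moments then protects only against tolerance about $d^{-(k+1)/2}$ [DKRS23]. We instead normalize the vector after inserting each hidden coordinate, which doubles the exponent.

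For the upper bound, we first filter until all $2k$-th moments are bounded. We then run inverse iteration, choosing each filter jointly with the next iterate. This choice is a convex problem with bounded $2k$-th derivative. An accelerated method of order $p=2k-1$ solves it with exponent $2/(3p+1)=1/(3k-1)$.

### 1.3 Related Work

Robust PCA with near-optimal error was solved in polynomial time in [JLT20, KSKO20], and in nearly-linear time in [DKPP23]. We know of no earlier lower bound on its number of rounds that is polynomial in $1/\epsilon$.

Moment matching as a route to SQ lower bounds is due to [DKS17], and Lemma 3.1 uses their polynomial correction. Our direct analysis of a single query follows the approach of [DKRS23]. Those works rule out fully adaptive algorithms, whereas our problem is easy given enough rounds.

Separations between one round and many appear in [KLNRS11, DF19, DF20]. The closest is by Dagan and Feldman [DF20], who also match moments and who pose multi-round lower bounds for their problems as an open question. For clean PCA, adaptivity lower bounds are known when access is restricted to matrix-vector products [SER18].

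The tridiagonal chain is classical in optimization [Nes04], and the exponent $2/(3p+1)$ is that of $p$-th order convex optimization [ASS19]. Lemma 4.2 is an inexact version of Monteiro–Svaiter acceleration [MS13] with the momentum damping of [CHJJS22]. Our algorithm also borrows shift-and-invert [GHJ+16] and the phase structure of fast filters [DHL19].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_{\rm F}$ for the Frobenius norm. The symbol $\|\cdot\|_q$ denotes the Schatten norm of a matrix or the $L^q$ norm of a random variable. Implicit constants may depend on $k,a,b$, and $d$ is always sufficiently large.

### 2.1 Miscellaneous Facts

**Fact 2.1 (Spherical Harmonics [AH12, Bec92]).** Every $f\in L^2(S^{n-1})$ has an orthogonal expansion $f=\sum_{i\ge0}f_i$ with the following properties.

1. $f_i(x)=\langle F_i,x^{\otimes i}\rangle$ for a symmetric traceless tensor $F_i$.
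2. $\|f_i\|_q\le(q-1)^{i/2}\|f_i\|_2$ for $q\ge2$.
3. If the law of a pair $(x,x')$ of unit vectors is rotation invariant, then $\mathbf E f_i(x)f_j(x')=\mathbf 1\{i=j\}\|f_i\|_2^2\,\mathbf E\,p_i(\langle x,x'\rangle)$. Here $p_i(t)=\mathbf E\,(t+\sqrt{-1}\sqrt{1-t^2}\,Z)^i$, where $Z$ is a coordinate of a uniform point of $S^{n-2}$.

**Fact 2.2 ([FGV17]).** If $\Phi:\mathbb R^d\to\mathbb R^N$ satisfies $\|\Phi(x)\|\le1$, then one round of $O(N)$ queries of tolerance $\tau$ determines $\mathbf E_P\Phi$ up to Euclidean error $O(\tau)$.

**Fact 2.3 ([BCL94]).** For matrices $X,Y$ and $1<q\le2$,
$$\tfrac12\big(\|X\|_q^2+\|Y\|_q^2\big)\ge\big\|\tfrac{X+Y}2\big\|_q^2+(q-1)\big\|\tfrac{X-Y}2\big\|_q^2 .$$

**Fact 2.4 (Online Gradient Descent [Zin03]).** Let $\mathcal B$ be closed and convex with diameter at most $D$, and let $g_0,\dots,g_{T-1}$ have norm at most $H$. One can choose each $z_t\in\mathcal B$ before seeing $g_t$ so that $\sum_t\langle g_t,z_t-x\rangle\le HD\sqrt T$ for all $x\in\mathcal B$.

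**Fact 2.5.** Let $G$ be as in Definition 1.1, let $\nu$ be a distribution on unit vectors, and let $1\le j\le k$. Then $\Pr_G[\mathbf E_{u\sim\nu}\langle u,X\rangle^{2j}>t^j]\le2e^{-\Omega(t)}$.

*Proof.* By Minkowski's inequality, this random variable has $L^q$ norm $O(q)^j$. Apply Markov's inequality with $q$ a small multiple of $t$. ∎

**Fact 2.6.** If $A_1\succeq\dots\succeq A_n\succ0$, then $\|A_n\cdots A_1\|\ge\|A_n\|^n$.

*Proof.* Let $y_n$ be a unit top eigenvector of $A_n$, and put $y_{i-1}=A_iy_i$. Multiplying by $A_i$ does not decrease the Rayleigh quotient for $A_i$. Neither does replacing $A_i$ by $A_{i-1}$. By induction, $y_i^\top A_iy_i\ge\|A_n\|\|y_i\|^2$, so $\|y_{i-1}\|\ge\|A_n\|\|y_i\|$. Thus $\|A_1\cdots A_ny_n\|\ge\|A_n\|^n$, and the claim follows by transposing. ∎

## 3 A Round Lower Bound for Robust PCA

**Organization.** Section 3.1 constructs the instance. Section 3.2 shows that a query cannot detect a link whose endpoints are both unknown. Section 3.3 proves Theorem 1.3. Throughout, $c\le0.01$ is sufficiently small in terms of $k,a,b$.

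### 3.1 The Hard Instance

Set $\delta=\epsilon/(2r)$. We begin with the distribution of a single link.

**Lemma 3.1.** *There are $\sqrt2\le R\le\delta^{-1/2}$ and a distribution $A=(1-\delta)A_{\rm in}+\delta\,\mathrm{Unif}\{\pm R\}$ whose first $2k+1$ moments are those of $\mathcal N(0,1)$. The distribution $A_{\rm in}$ is symmetric and subgaussian with an absolute constant. Its variance is $1-\kappa$, where $\Omega(\delta^{1-1/k})\le\kappa\le1/2$. For $k=1$, it is Gaussian.*

*Proof.* Define $R$ by $\delta R^{2k}=c_0$, for a small constant $c_0=c_0(k)\le1/4$. Since $\delta$ is small, $R^2\ge2$.

Let $q$ be the even polynomial of degree at most $2k$ with $\int_{-1}^1q(t)t^{2i}\,dt=-\delta R^{2i}$ for $0\le i\le k$. This is a fixed invertible linear system whose right-hand sides have magnitude at most $c_0$. For small $c_0$ we therefore have $|q|\le\varphi$ on $[-1,1]$, where $\varphi$ is the standard normal density.

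Give $A_{\rm in}$ the density $(\varphi+q\mathbf 1_{[-1,1]})/(1-\delta)\le4\varphi$. The even moments of $A$ match by construction, and the odd ones vanish. The second moment gives
$$\kappa=\frac{\delta(R^2-1)}{1-\delta}\in\big[\delta R^2/2,\;2\delta R^2\big],\qquad \delta R^2=c_0^{1/k}\delta^{1-1/k}\le c_0.$$
For $k=1$, use $A_{\rm in}=\mathcal N(0,1-\kappa)$ instead. ∎

**The hidden coordinates.** Let $\eta=\kappa/(4r)$. Independently draw $s_j\sim\mathcal N(0,1)$ and $t_j\sim A$ for $1\le j\le r$, together with $\beta_0\sim\mathcal N(0,\frac12+\eta)$ and $\alpha_{r+1}\sim\mathcal N(0,\frac12)$. Define
$$\alpha_j=\frac{s_j+t_j}2,\quad\beta_j=\frac{s_j-t_j}2\quad(1\le j\le r),\qquad z_j=\beta_{j-1}+\alpha_j\quad(1\le j\le r+1).$$
Let $\mathcal I$ be the event that every $t_j$ comes from $A_{\rm in}$, so that $\Pr[\mathcal I]\ge1-\epsilon/2$. Given $\mathcal I$, the covariance of $z$ is
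$$\Gamma=I+\eta e_1e_1^\top-\frac\kappa4\sum_{j=1}^r(e_j-e_{j+1})(e_j-e_{j+1})^\top\succeq\frac I2 .$$

**The embedding.** Let $V=(v_1,\dots,v_{r+1})$ be a uniformly random orthonormal frame in $\mathbb R^d$. It is chosen once and specifies the instance.

To generate a sample, draw $z$ as above. Independently, draw $\rho_j$ from the chi distribution with $d-j$ degrees of freedom for $0\le j\le r+1$, and a uniform unit vector $\omega_{r+2}$ orthogonal to $V$. Put
$$\omega_j=\frac{z_jv_j+\rho_j\omega_{j+1}}{\sqrt{z_j^2+\rho_j^2}}\quad(j=r+1,\dots,1),\qquad X=\rho_0\omega_1 .$$
Let $P$ be the law of $X$. Rotation invariance of the Gaussian gives the following property.

$(\ast)$ Suppose $z_j\sim\mathcal N(0,1)$, and $\omega_{j+1}$ is independent of $z_j$ and uniform on the unit sphere of $\{v_1,\dots,v_j\}^\perp$. Then $\omega_j$ is uniform on the unit sphere of $\{v_1,\dots,v_{j-1}\}^\perp$.

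Let $\Sigma^*=I+V(\Gamma-I)V^\top$. Testing the direction $v_1+\dots+v_{r+1}$ gives
$$\|\Sigma^*\|\ge1+\frac\eta{r+1},\qquad\text{where}\quad\frac\eta{r+1}=\Omega\big(\epsilon^{1-1/k}r^{-3+1/k}\big)=\Omega(d^{-0.04}).\tag{1}$$

**Lemma 3.2.** *There is a distribution $G$ as in Definition 1.1 with $d_{\rm TV}(P,G)\le\epsilon$ and $\|\Sigma-\Sigma^*\|\le d^{-0.4}$. For $k=1$, one can take $G=\mathcal N(0,\Sigma^*)$.*

*Proof.* Let $\mathcal G$ be the event that $|z_j|\le\log d$ and $|\rho_j-\sqrt d|\le\log d$ for all $j$. Then $\Pr[\mathcal G\mid\mathcal I]\ge1-d^{-10}$. On $\mathcal G$,
$$\langle X,v_j\rangle=z_j\,\frac{\rho_0}{\sqrt{z_j^2+\rho_j^2}}\prod_{1\le i<j}\frac{\rho_i}{\sqrt{z_i^2+\rho_i^2}}=z_j\Big(1+O\Big(\frac{\log d}{\sqrt d}\Big)\Big),$$
so $\|V^\top X-z\|\le d^{-0.45}$. The component of $X$ orthogonal to $V$ is $\omega_{r+2}$ times an independent scalar of size $\sqrt d+O(\log d)$.

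Let $G$ be the law of $X$ given $\mathcal I\cap\mathcal G$, an event of probability at least $1-\epsilon$. It is symmetric, and the estimates above give $\|\Sigma-\Sigma^*\|\le d^{-0.4}$. In particular $\Sigma\succeq I/3$, and $1\le\|\Sigma\|\le2$ by (1).

Given $\mathcal I$, the vector $z$ is a bounded linear image of independent subgaussian variables. Also, $\sqrt d\,\omega_{r+2}$ is subgaussian. Hence every one-dimensional marginal of $G$ is subgaussian with an absolute constant, as Definition 1.1 requires.

Now let $k=1$, and let $h$ be the density of $\mathcal N(0,\Gamma)$ relative to $\mathcal N(0,I)$. Consider the reference experiment in which $z\sim\mathcal N(0,I)$. By $(\ast)$, it produces $X\sim\mathcal N(0,I_d)$. Reweighting it by $h(z)$ gives the law of $X$ given $\mathcal I$. Reweighting it by $h(V^\top X)$ gives $\mathcal N(0,\Sigma^*)$.

On $\mathcal G$ we have $h(V^\top X)\ge(1-d^{-0.4})h(z)$. The two laws are therefore within total variation distance $d^{-0.4}+d^{-10}\le\epsilon/2$. ∎

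### 3.2 Unknown Links Are Undetectable

For $1\le j\le r+1$, let $P_j$ be the law of $X$ when $t_j,\dots,t_r$ are drawn from $\mathcal N(0,1)$ instead of $A$. Thus $P_{r+1}=P$.

If $t_i$ is standard Gaussian, then $\alpha_i$ and $\beta_i$ are independent $\mathcal N(0,\frac12)$ variables. Under $P_j$, the coordinates $z_{j+1},\dots,z_{r+1}$ are therefore i.i.d. standard Gaussians, independent of $z_1,\dots,z_j$. By $(\ast)$, the vector $\omega_{j+1}$ is uniform. Consequently, **$P_j$ depends only on $v_1,\dots,v_j$**.

To compare $P_j$ with $P_{j+1}$, we show that the average of a bounded function over a random slice of the sphere is nearly polynomial in the position of the slice.

**Lemma 3.3.** *Fix an even integer $\ell\ge2$. Let $f:S^{n-1}\to[-1,1]$, and let $W\in\mathbb R^{n\times2}$ be a uniformly random orthonormal frame. For $\|y\|<1$, define*
$$\Phi(y)=\mathbf E_\omega f\big(Wy+\sqrt{1-\|y\|^2}\,\omega\big),$$
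*where $\omega$ is a uniform unit vector orthogonal to $W$. There is a polynomial $Q$ of degree less than $\ell$, depending on $W$, such that the following hold, with norms taken over $W$.*

1. *Every coefficient of $Q$ has $L^q$ norm $O_{\ell,q}(1)$, for all $q\ge2$.*
2. *For every $y$, $\|\Phi(y)-Q(y)\|_2=O_\ell(\|y\|^\ell+n^{-\ell/4})$.*

*Proof.* Expand $f$ as in Fact 2.1, and let $Q$ be the contribution to $\Phi$ of the terms $f_i$ with $i<\ell$. The contribution of $f_i$ is
$$\sum_{2m\le i}\binom i{2m}c_m(1-\|y\|^2)^m\big\langle F_i,(Wy)^{\otimes(i-2m)}\otimes(I-WW^\top)^{\otimes m}\big\rangle,$$
where $c_m\in[0,1]$ is the $2m$-th moment of a coordinate on $S^{n-3}$.

Since $F_i$ is traceless, we may replace $I-WW^\top$ by $-WW^\top$. Every coefficient is then a bounded linear combination of the coefficients of the binary form $y\mapsto\langle F_i,(Wy)^{\otimes i}\rangle$. By interpolation, these are bounded linear combinations of the values $f_i(Wu)$ at $i+1$ fixed, pairwise non-parallel unit vectors $u\in\mathbb R^2$. Each $Wu$ is uniform on $S^{n-1}$, so Fact 2.1(2) proves the first claim.

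For the second claim, let $x,x'$ be points of the slice generated with the same $W$ and independent $\omega,\omega'$. Put $t=\langle x,x'\rangle$, so that $|t|\le\|y\|^2+|\langle\omega,\omega'\rangle|$. By Fact 2.1(3), and since $t^2+(1-t^2)Z^2\le1$,
$$\mathbf E\big(\Phi(y)-Q(y)\big)^2=\sum_{i\ge\ell}\|f_i\|_2^2\,\mathbf E\,p_i(t)\le\mathbf E\big(t^2+(1-t^2)Z^2\big)^{\ell/2}=O_\ell\big(\|y\|^{2\ell}+n^{-\ell/2}\big).\qquad∎$$

**Lemma 3.4.** *Fix $j\le r$, the vectors $v_1,\dots,v_{j-1}$, and a query $f$. With probability at least $1-d^{-b-1}$ over $(v_j,v_{j+1})$,*
$$|\mathbf E_{P_{j+1}}f-\mathbf E_{P_j}f|\le d^{-a}/r .$$

*Proof.* Let $\xi$ collect the variables $\rho_0,\dots,\rho_{j+1}$, $\beta_0$, $s_1,\dots,s_j$, $t_1,\dots,t_{j-1}$ and $\alpha_{j+1}$. In both experiments, $\xi$, $t_j$ and $\omega_{j+2}$ are independent and $\omega_{j+2}$ is uniform. The experiments differ only in the law of $t_j$.

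We can write $f(X)=f_\xi(\omega_j)$, where $f_\xi$ is a function on the unit sphere of $\{v_1,\dots,v_{j-1}\}^\perp$. This function depends neither on $t_j$ nor on $W=(v_j,v_{j+1})$. Moreover, $\omega_j=Wy+\sqrt{1-\|y\|^2}\,\omega_{j+2}$, where
$$y=\phi\Big(\frac{z_j}{\rho_j},\frac{z_{j+1}}{\rho_{j+1}}\Big),\qquad\phi(u,u')=\Big(\frac u{\sqrt{1+u^2}},\ \frac{u'}{\sqrt{(1+u^2)(1+u'^2)}}\Big).$$
Apply Lemma 3.3 to $f_\xi$ to obtain $\Phi_\xi$ and $Q_\xi$. In both experiments, $\mathbf Ef(X)=\mathbf E\,\Phi_\xi(y)$. Let $\rho=\min(\rho_j,\rho_{j+1})$, and note that $\mathbf E\rho^{-m}=O_m(d^{-m/2})$ for fixed $m$.

*The polynomial part.* Let $B_\xi$ be the largest absolute coefficient of $Q_\xi$. The map $\phi$ is bounded, and so is each of its derivatives. Its argument is affine in $t_j$, with slope at most $1/\rho$. Hence the $(2k+2)$-th derivative of $t_j\mapsto Q_\xi(y)$ is $O_\ell(B_\xi\rho^{-2k-2})$ everywhere.

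The two laws of $t_j$ share $2k+1$ moments, and their next moments are $O(R^2)$. By Taylor's theorem, the two expectations of $Q_\xi(y)$ differ by $O_\ell(R^2\,\mathbf E_\xi[B_\xi\rho^{-2k-2}])$. By Minkowski's inequality and Lemma 3.3(1), this has $L^q$ norm $O_{\ell,q}(R^2d^{-k-1})$ over $W$.

*The remainder.* We have $\|y\|\le(|z_j|+|z_{j+1}|)/\rho$ and $R\le d^{1/4}$, so $\mathbf E\|y\|^\ell=O_\ell(d^{-\ell/4})$. By Minkowski's inequality and Lemma 3.3(2), in either experiment $\mathbf E[\Phi_\xi(y)-Q_\xi(y)]$ has $L^2$ norm $O_\ell(d^{-\ell/4})$ over $W$.

Choose $c$ small enough that $rR^2\le2d^{3c}\le d^{(k+1-a)/2}$. By Markov's inequality, the failure probability is at most
$$O_{\ell,q}\big(d^{-q(k+1-a)/2}\big)+O_\ell\big(r^2d^{2a-\ell/2}\big).$$
This is below $d^{-b-1}$ for large constants $\ell$ and $q$. ∎

### 3.3 Proof of Theorem 1.3

Fix the coins of the algorithm, and answer each query $f$ in round $t$ with $\mathbf E_{P_t}f$. Since $P_t$ depends only on $v_1,\dots,v_t$, the queries in round $t$ depend only on $v_1,\dots,v_{t-1}$. Lemma 3.4 therefore applies to them for every $j\ge t$. By a union bound, with probability $1-o(1)$ over $V$, every query $f$ in every round $t$ satisfies
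$$|\mathbf E_Pf-\mathbf E_{P_t}f|\le\sum_{j=t}^r|\mathbf E_{P_{j+1}}f-\mathbf E_{P_j}f|\le d^{-a}.$$
On this event, the execution coincides with an execution against a valid oracle. That oracle gives the answer above whenever it is valid, and the true expectation otherwise.

The output $u$ depends only on $v_1,\dots,v_r$. Write $u_j=\langle u,v_j\rangle$. With probability $1-o(1)$ we have $|u_{r+1}|\le d^{-0.4}$. By Cauchy–Schwarz and the choice $\eta=\kappa/(4r)$,
$$u^\top\Sigma^*u=1+\eta u_1^2-\frac\kappa4\sum_{j=1}^r(u_j-u_{j+1})^2\le1+\eta u_1^2-\eta(u_1-u_{r+1})^2\le1+2d^{-0.4}.$$
By (1) and Lemma 3.2, the error is $\Omega(\epsilon^{1-1/k}r^{-3+1/k})$. Averaging over the coins and fixing $V$ completes the proof. ∎

## 4 A Matching Algorithm

**Organization.** Section 4.1 bounds the $2k$-th moments by filtering, and Section 4.2 gives a convex solver. Section 4.3 uses the solver inside inverse iteration. Section 4.4 proves Theorem 1.4.

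Set $L=C\log(1/\epsilon)$ for a large constant $C$, and let $\gamma=L\epsilon$. We maintain weights $w:\mathbb R^d\to[0,1]$ that only decrease, starting from $w(x)=\mathbf 1\{\|x\|^2\le Ld\}$. Write $S_w=\mathbf E_P[w(X)XX^\top]$. By Fact 2.2, moments of order at most $2k$ can be estimated in one round to Frobenius error $\epsilon^{O(1)}$, using tolerance $\epsilon^{O(1)}d^{-k}$.

Fix a smooth, concave, nondecreasing function $\psi_1$ that equals $t$ for $t\le1$ and is constant for $t\ge2$. Put $\psi(t)=L\psi_1(t/L)$. On $[0,\infty)$ we have $0\le t\psi'(t)\le\psi(t)\le2L$. Fact 2.5 and the total variation bound give
$$\big|\mathbf E_P\psi(X^\top MX)-\langle M,\Sigma\rangle\big|\le3\gamma\qquad\text{for all }M\succeq0\text{ with }\operatorname{tr}M\le2.\tag{2}$$

### 4.1 Bounding the Higher Moments

**Lemma 4.1.** *In $O(\log^2(d/\epsilon))$ rounds, we can obtain weights with $\mathbf E_P[w(X)\langle u,X\rangle^{2k}]=O(L^k)$ for every unit vector $u$. Each round decreases $\mathbf E_Gw$ by at most $\epsilon^{10}$.*

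*Proof.* Let $N=d^k$, let $T_w=\mathbf E_P[w\,X^{\otimes k}(X^{\otimes k})^\top]$, and let $\mathcal M$ be the convex hull of the matrices $u^{\otimes k}(u^{\otimes k})^\top$ for unit vectors $u$. Suppose $\max_{M\in\mathcal M}\langle M,T_w\rangle\le K$ with $K\ge16L^k$. Initially we may take $K=(Ld)^k$. It suffices to reduce $K$ to $K/2+1$ in $O(\log d)$ rounds.

Start from $w_0=w$. In round $t$, obtain a symmetric estimate $\widehat T_t$ of $T_t=T_{w_t}$ with Frobenius error at most $1$. Let $B=\widehat T_0+I$, so that $B\succeq T_0\succeq T_t$. With $q=1+1/\ln N$, define
$$\|M\|_*=\frac{\|B^{1/2}MB^{1/2}\|_q}{2K},\qquad\mathcal M_t=\{M\in\mathcal M:\langle M,\widehat T_s\rangle\ge K/2\text{ for all }s\le t\}.$$
On $\mathcal M$ we have $\|M\|_*\le\langle M,B\rangle/(2K)\le1$.

If $\mathcal M_t$ is empty, we are done, because the matrices $T_s$ decrease. Otherwise, let $M_t$ minimize $\|\cdot\|_*$ over $\mathcal M_t$, and set
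$$w_{t+1}(x)=w_t(x)\,\mathbf 1\{(x^{\otimes k})^\top M_t\,x^{\otimes k}\le L^k\}.$$
Fact 2.5 bounds the mass of $G$ removed by this step.

We have $\langle M_t,T_{t+1}\rangle\le L^k$. If $M_{t+1}$ exists, it follows that $\langle M_{t+1}-M_t,T_{t+1}\rangle\ge K/4$. Since $0\preceq T_{t+1}\preceq B$, this forces $\|B^{1/2}(M_{t+1}-M_t)B^{1/2}\|_1\ge K/4$. As $\|\cdot\|_1\le e\|\cdot\|_q$, we get $\|M_{t+1}-M_t\|_*\ge1/(8e)$.

The midpoint of $M_t$ and $M_{t+1}$ lies in $\mathcal M_t$. Fact 2.3 and the minimality of $M_t$ now give $\|M_{t+1}\|_*^2\ge\|M_t\|_*^2+\Omega(1/\log N)$. This can happen only $O(\log N)$ times. ∎

### 4.2 Convex Minimization with Inexact Derivatives

**Lemma 4.2.** *Fix $p\ge1$, and let $\Lambda\ge1$ and $0<\xi<1$. Let $f$ be a smooth function on a Euclidean space with $\nabla^2f\succeq2\Delta I$, whose derivatives of orders $2$ and $p+1$ have norm at most $\Lambda$. Suppose its minimizer $x^*$ lies in the unit ball. Suppose one round returns $f$ and its first $p$ derivatives at a chosen point, with error $\zeta\le(\xi\Delta/2\Lambda^2)^{C_p}$ for a large constant $C_p$. Then $O((\Lambda/\Delta)^{2/(3p+1)}\log(2\Lambda/\xi))$ rounds suffice to find $x$ with $f(x)-f(x^*)\le\xi$.*

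*Proof.* The origin has gap at most $\Lambda$. It suffices to show how to halve a bound $E\in[\xi,\Lambda]$ on the gap of a point $x_0$.

By strong convexity, $x^*$ lies in the intersection $\mathcal B$ of the unit ball with the ball of radius $\sqrt{E/\Delta}$ around $x_0$. Its diameter is at most $D=2\min(1,\sqrt{E/\Delta})$, so $D^{p+1}/E\le2^{p+1}/\Delta$. For a large constant $C'$, set
$$T=\lceil C'(\Lambda/\Delta)^{2/(3p+1)}\rceil,\qquad\theta=16/T,\qquad\Lambda\varrho^{p+1}=4E/T .$$

At step $t$, take $z_t\in\mathcal B$ from Fact 2.4 and let $y=(1-\theta)x_t+\theta z_t$. Form the estimated degree-$p$ Taylor polynomial $\widehat f$ at $y$. Its gradient at $y+h$ has error at most $2\Lambda\|h\|^p+p\zeta$. Let $h$ minimize $\widehat f(y+h)+\frac{3\Lambda}{p+1}\|h\|^{p+1}$, and let $g=\nabla f(y+h)$. Stationarity gives
$$\langle g,h\rangle\le-\Lambda\|h\|^{p+1}+p\zeta\|h\|,\qquad\|g\|\le5\Lambda\|h\|^p+p\zeta .$$
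Put $\vartheta=\min\{1,(\varrho/\|h\|)^p\}$ and $x_{t+1}=(1-\vartheta)x_t+\vartheta(y+h)$. Use a second round to obtain an estimate $\widehat g$ of $g$, and pass $\vartheta\widehat g$ to Fact 2.4. This vector has norm at most $6\Lambda\varrho^p$.

Write $e_t=f(x_t)-f(x^*)$. The tangent inequality at $y+h$, applied to $x_t$ and to $x^*$, gives
$$f(y+h)-f(x^*)\le(1-\theta)e_t+\langle g,h\rangle+\theta\langle g,z_t-x^*\rangle .$$
If $\vartheta<1$, then $\vartheta\Lambda\|h\|^{p+1}\ge\Lambda\varrho^{p+1}$. In all cases $\vartheta\|h\|\le\varrho\le1$. By convexity,
$$e_{t+1}\le e_t-\min\{\theta e_t,\Lambda\varrho^{p+1}\}+\theta\langle\vartheta\widehat g,z_t-x^*\rangle+O(\zeta).$$

Suppose $e_t\ge E/4$ for all $t<T$. Summing and using Fact 2.4 yields
$$0\le E-4E+96\Lambda\varrho^pD/\sqrt T+O(T\zeta).$$
However,
$$\frac{\Lambda\varrho^pD}{\sqrt T}\le8E\Big(\frac{\Lambda}{\Delta\,T^{(3p+1)/2}}\Big)^{1/(p+1)}\le\frac E{96},$$
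and the last term is at most $E$. This is a contradiction, so some iterate has gap below $E/4$. The iterate with the smallest estimated value has gap at most $E/2$. ∎

### 4.3 Filtering Inside Inverse Iteration

**Lemma 4.3.** *Suppose $w$ satisfies the moment bound of Lemma 4.1 and $\|S_w\|\le s=O(L)$. Let $\gamma/10\le\Delta\le s$. In $O(\epsilon^{-1/(3k-1)}\log^3(d/\epsilon))$ rounds, we can obtain one of the following:*

1. *weights $w'\le w$ with $\|S_{w'}\|\le s-\Delta$;*
2. *at most $d$ unit vectors, one of which satisfies $u^\top\Sigma u\ge s-4\Delta-48\gamma$.*

*The procedure decreases $\mathbf E_Gw$ by $O(\epsilon^{10}\log d)$.*

*Proof.* Let $\mu=s+\Delta$, $n=\lceil3\ln d\rceil$, $w_0=w$ and $U_0=I/\sqrt d$. At step $i\le n$ we have a matrix $U_{i-1}$ with $\|U_{i-1}\|_{\rm F}=1$. Consider the function on $\mathbb R^{d\times d}$ given by
$$f(U)=\mu\|U\|_{\rm F}^2-\mathbf E_P\big[w_{i-1}(X)\,\psi(\|U^\top X\|^2)\big]-2\Delta\langle U,U_{i-1}\rangle .$$

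*Lemma 4.2 applies with $p=2k-1$ and $\Lambda=O(L^k)$.* The function $t-\psi(t)$ is convex and nondecreasing, and $\mu I-S_{w_{i-1}}\succeq\Delta I$. Hence $\nabla^2f\succeq2\Delta I$. Writing $w_U(x)=w_{i-1}(x)\psi'(\|U^\top x\|^2)$, we have
$$\tfrac12\nabla f(U)=(\mu I-S_{w_U})U-\Delta U_{i-1}.$$
The minimizer therefore has Frobenius norm at most $1$.

The derivatives of $y\mapsto\psi(\|y\|^2)$ of orders $2,\dots,2k$ have norm $O(1)$. By Minkowski's inequality, $\mathbf E_P[w\|Y^\top X\|^{2k}]=O(L^k)\|Y\|_{\rm F}^{2k}$. Together these give the derivative bounds.

To estimate the derivatives, put $y=U^\top x$. The $j$-th derivative of $\psi(\|U^\top x\|^2)$ in direction $Y$ is a fixed linear combination of the terms
$$\psi^{(m+m')}(\|y\|^2)\,\langle xy^\top,Y\rangle^m\,\langle xx^\top,YY^\top\rangle^{m'},\qquad m+2m'=j .$$
They vanish unless $\|y\|^2\le2L$. On the support of $w$, their coefficient tensors thus have Frobenius norm at most $L^{O(1)}d^{j/2}$. By Fact 2.2, tolerance $\epsilon^{O(1)}d^{-k}$ suffices.

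*The step.* Use Lemma 4.2 with $\xi=\Delta^2/(800\Lambda)$ to find $\widetilde U$ with $\|\nabla f(\widetilde U)\|_{\rm F}\le\Delta/20$. Set $w_i=w_{\widetilde U}$ and $S_i=S_{w_i}$. Then
$$\|(\mu I-S_i)\widetilde U-\Delta U_{i-1}\|_{\rm F}\le\Delta/40,\qquad\|\widetilde U\|_{\rm F}^2\le2.\tag{3}$$
By Fact 2.5, this update removes at most $\epsilon^{10}$ of the mass of $G$.

Suppose first that $\|\widetilde U\|_{\rm F}\ge1/4$, and let $M=\widetilde U\widetilde U^\top$. Taking the inner product with $\widetilde U$ in (3) gives $\langle M,S_i\rangle\ge(\mu-5\Delta)\operatorname{tr}M$. On the other hand, $t\psi'(t)\le\psi(t)$ and (2) give $\langle M,S_i\rangle\le\langle M,\Sigma\rangle+3\gamma$. Since $\operatorname{tr}M\ge1/16$, the normalized nonzero columns of $\widetilde U$ give outcome 2, and we stop.

Otherwise, obtain a symmetric estimate $\widehat S_i$ of $S_i$ with error $\zeta\le\Delta/(200n)$, and set
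$$B_i=\widehat S_i-2i\zeta I,\qquad A_i=\Delta(\mu I-B_i)^{-1},\qquad U_i=\frac{A_iU_{i-1}}{\|A_iU_{i-1}\|_{\rm F}}.$$
The shifts ensure that $B_i\preceq S_i$ and $B_{i+1}\preceq B_i$. Hence $I\succeq A_1\succeq A_2\succeq\dots\succ0$. By (3),
$$\|A_iU_{i-1}-\widetilde U\|_{\rm F}\le\frac1{40}+\frac{2(2n+1)\zeta}\Delta\le\frac1{12},$$
so $\|A_iU_{i-1}\|_{\rm F}\le1/3$.

If this second case occurs at all $n$ steps, then $\|A_n\cdots A_1\|_{\rm F}\le\sqrt d\,3^{-n}$. Fact 2.6 gives $\|A_n\|\le e^{1/6}/3<2/5$. Thus $B_n\preceq(\mu-2.5\Delta)I$, and so $\|S_n\|\le s-\Delta$. This is outcome 1.

Each of the $n$ steps takes $O((L^k/\gamma)^{1/(3k-1)}\log(1/\epsilon))$ rounds, which gives the stated total. ∎

### 4.4 Proof of Theorem 1.4

Apply Lemma 4.1. Afterwards $\|S_w\|=O(L)$ by Jensen's inequality. We maintain a list of unit vectors and numbers $0\le s_-\le s$ with two invariants: $\|S_w\|\le s$, and some listed $u$ satisfies $u^\top\Sigma u\ge s_--48\gamma$. Initially $s_-=0$, $s=O(L)$, and the list holds one arbitrary unit vector.

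While $s-s_->\gamma$, apply Lemma 4.3 with $\Delta=(s-s_-)/10$. In outcome 1, adopt the new weights and replace $s$ by $s-\Delta$. In outcome 2, add the vectors to the list and set $s_-=s-4\Delta$. Either way, $s-s_-$ falls to at most $0.9$ times its previous value. There are thus $O(\log(1/\epsilon))$ calls, which gives the bound on the number of rounds.

The total mass of $G$ removed is $O(\epsilon^{10}\log^2(d/\epsilon))\le\epsilon$, because $\log d\le1/\epsilon$. For a top eigenvector $v$ of $\Sigma$, inequality (2) gives
$$s\ge\|S_w\|\ge\mathbf E_P\big[w\,\psi(\langle v,X\rangle^2)\big]\ge\|\Sigma\|-3\gamma-2L\,\mathbf E_P[1-w]\ge\|\Sigma\|-7\gamma .$$
At termination, some listed vector therefore has variance at least $\|\Sigma\|-56\gamma$.

In one final round, estimate $\mathbf E_P\psi(\langle u,X\rangle^2)$ to within $\gamma$ for every listed $u$, and return the maximizer. By (2), its error is $O(\gamma)=O(\epsilon\log(1/\epsilon))$. ∎

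Corollary 1.5 follows from the two theorems, since $\epsilon^{O_k(1)}d^{-k}\ge d^{-a}$ when $a>k$, $\epsilon\ge d^{-c}$ and $c$ is small.

## 5 Conclusion

We showed that robust PCA needs a number of SQ rounds polynomial in $1/\epsilon$ at every polynomial precision, and we found the exponent for each non-integer $a>1$. At the precision needed to estimate a covariance matrix, the answer is $\epsilon^{-1/2}$ up to logarithmic factors.

Two questions remain. First, our algorithm optimizes over mixtures of tensor powers, and we have not shown that its round complexity can be attained in polynomial time for $k\ge2$. Second, Theorem 1.4 uses subgaussian tails. For the larger class of stable distributions treated in [DKPP23], it is open whether higher precision lowers the exponent below $1/2$.
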